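# Convergence of the Chebyshev greedy algorithm for a prescribed dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a separable real Banach space can be renormed so that the Weak Chebyshev Greedy Algorithm converges for a prescribed dictionary. Convergence for all weakness parameters $t$, for the dictionary and for all dictionaries equivalent to it, can be achieved if and only if the dictionary is an Asplund set. In a weakly sequentially complete space it can be achieved for a single dictionary if and only if that dictionary is relatively weakly compact. For $t=1$ it can be achieved for every Schauder basis. For the trigonometric system in $C(\mathbb T)$, an equivalent smooth norm giving convergence exists if and only if $t=1$.

**Contents.** 1. Introduction. 2. Convergence results for the WCGA. 3. Divergence results for the WCGA. 4. The WCGA in $L_1(\mathbb T)$ and $H_1(\mathbb T)$. 5. An application to uniform approximation.

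## 1. Introduction

This paper concerns greedy $m$-term approximation in spaces such as $L_1$, $H_1$ and $C$, where the dictionary is given in advance and uniform smoothness is not available.

Throughout, $X$ is a separable real Banach space. A *dictionary* is a symmetric set $\mathcal D$ of unit vectors with dense linear span. It defines a norm on $X^*$ by
$$\|F\|_{\mathcal D}:=\sup_{g\in\mathcal D}F(g).$$
The following algorithm, with parameter $0<t\le1$, is due to Temlyakov [10].

**Weak Chebyshev Greedy Algorithm (WCGA$(t)$).** Put $f_0:=f$ and $\Phi_0:=\{0\}$. While $f_{m-1}\ne0$, proceed as follows.

1). Take a norming functional $F_{m-1}$ for $f_{m-1}$ which vanishes on $\Phi_{m-1}$, and any $\varphi_m\in\mathcal D$ with
$$F_{m-1}(\varphi_m)\ge t\|F_{m-1}\|_{\mathcal D}.$$

2). Let $\Phi_m:=\operatorname{span}\{\varphi_1,\dots,\varphi_m\}$, and let $G_m$ be a best approximant to $f$ from $\Phi_m$.

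3). Put $f_m:=f-G_m$.

The functional in 1) exists by the Hahn–Banach theorem. If the norm is smooth, it is the only norming functional. The algorithm *converges* if $\|f_m\|\to0$ for every $f$ and every infinite run, and *diverges* otherwise. When the norm is changed, the dictionary elements are rescaled to have norm one.

The WCGA converges in uniformly smooth spaces [10]; see [12] for a recent survey. Dilworth, Kutzarova and Temlyakov [4] proved that every separable reflexive space can be renormed so that it converges for all dictionaries. For a general separable space they obtained a renorming and a specially constructed dictionary. They also observed that it diverges for the trigonometric system in $L_1(\mathbb T)$, and gave sufficient conditions in $H_1(\mathbb T)$. Dereventsov [2] later constructed a smooth space and a dictionary for which it diverges.

We ask whether divergence for a *given* dictionary can be repaired by changing the norm. Call $\mathcal D$ *admissible* if there is an equivalent norm in which the WCGA$(t)$ converges for $\mathcal D$ for every $t$. Two dictionaries are *equivalent* if they define equivalent norms on $X^*$. Recall that $\mathcal D$ is an *Asplund set* if $(X^*,\|\cdot\|_{\mathcal D})$ is separable (see [6]). Sections 2 and 3 give the following answers.

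**Theorem 3.6.** *A dictionary is an Asplund set if and only if every dictionary equivalent to it is admissible. In that case one smooth norm, arbitrarily close to the original one, serves for all of them.*

**Theorem 3.7.** *If $X$ is weakly sequentially complete, a dictionary is admissible if and only if it is relatively weakly compact.*

The main work lies in the necessity, where both the norm and the dictionary are fixed before $f$ is constructed. We do not know whether, in an arbitrary space, admissibility of $\mathcal D$ alone forces it to be an Asplund set.

These obstructions can disappear at $t=1$. Every space with a Schauder basis has an equivalent smooth norm in which the WCGA$(1)$ converges for that basis (Corollary 2.4).

In Section 4 we show that the uniform integrability assumed in [4, Theorem 3.5] is necessary for convergence in $H_1(\mathbb T)$ for all $t$. By itself it gives convergence in $L_p$ for $p<1$.

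Section 5 treats the uniform norm. Polynomials of a given degree can be approximated uniformly by running greedy algorithms in $L_p$ with $p$ depending on the degree [11]. For a fixed norm and all continuous functions we prove the following.

**Theorem 5.1.** *There is an equivalent smooth norm on $C(\mathbb T)$ in which the WCGA$(t)$ converges for the trigonometric system if and only if $t=1$.*

We write $[A]$ for the closed linear span of $A$, and $B^*$ for the unit ball of $X^*$, which is weak-star compact and metrizable. For a finite-dimensional $\Phi\subset X$ put
$$B_\Phi:=B^*\cap\Phi^\perp,\qquad d_\Phi(x):=\operatorname{dist}(x,\Phi)=\max_{F\in B_\Phi}F(x).$$
Thus the possible functionals $F_m$ are the $F\in B_{\Phi_m}$ with $F(f)=d_{\Phi_m}(f)$. A norm $|\cdot|$ is *$(1+\varepsilon)$-equivalent* if $|x|\le\|x\|\le(1+\varepsilon)|x|$ for all $x$. We use the same symbol for a norm and its dual.

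## 2. Convergence results for the WCGA

An equivalent weak-star lower semicontinuous norm on $X^*$ is a dual norm. If it is strictly convex, its predual is smooth (see [3]).

We also use the following consequence of Fatou's lemma. Suppose that $F_k\to F$ weak-star and $\sum_jq_j(F_k)\to\sum_jq_j(F)<\infty$, where the $q_j\ge0$ are weak-star lower semicontinuous. Then $q_j(F_k)\to q_j(F)$ for each $j$.

**Lemma 2.1.** *Suppose that $\|f_m\|\downarrow\alpha>0$, and let $F$ be a weak-star limit of a subsequence of $(F_m)$. Then $F$ vanishes on $Y:=[\varphi_m]_{m\ge1}$, and*
$$F(f)=\alpha=\operatorname{dist}(f,Y),\qquad \|F\|=1.$$
*No subsequence of $(F_m)$ converges to $F$ in $\|\cdot\|_{\mathcal D}$.*

*Proof.* The functional $F_m$ vanishes on $\Phi_m$, and $F_m(f)=d_{\Phi_m}(f)$. Passing to the limit gives the first assertions; the equality $\|F\|=1$ follows from $F(f)\le\|F\|\operatorname{dist}(f,Y)$. Finally,
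$$t\|F_m\|_{\mathcal D}\le(F_m-F)(\varphi_{m+1})\le\|F_m-F\|_{\mathcal D},$$
so convergence in $\|\cdot\|_{\mathcal D}$ would give $F=0$. □

The next theorem adapts the classical weak-star Kadec–Klee renorming of a separable dual (cf. [1, 3]).

**Theorem 2.2.** *Let $\mathcal D$ be an Asplund set and let $\varepsilon>0$. There is a smooth $(1+\varepsilon)$-equivalent norm in which the WCGA$(t)$ converges for every $t$ and every dictionary $\mathcal D'$ such that $\|\cdot\|_{\mathcal D'}\le C\|\cdot\|_{\mathcal D}$ for some $C$.*

*Proof.* Let $(x_j)$ be dense in the unit ball of $X$. Let $E_1\subset E_2\subset\cdots$ be finite-dimensional subspaces of $X^*$ whose union is $\|\cdot\|_{\mathcal D}$-dense. Put $q_j(F):=\min_{H\in E_j}\|F-H\|_{\mathcal D}$ and
$$|F|:=\|F\|+\frac\varepsilon2\Big(\sum_{j\ge1}2^{-j}F(x_j)^2\Big)^{1/2}+\frac\varepsilon2\sum_{j\ge1}2^{-j}q_j(F).$$
Suppose that $F_k\to F$ weak-star. The minimizers $H_k\in E_j$ for $q_j(F_k)$ are bounded. Along any subsequence on which $H_k\to H$, we have
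$$\|F-H\|_{\mathcal D}\le\liminf_k q_j(F_k).\tag{1}$$
Hence each $q_j$ is lower semicontinuous. So $|\cdot|$ is a dual norm, and its second term makes it strictly convex.

If also $|F_k|=|F|=1$, then $q_j(F_k)\to q_j(F)$. Now (1) and the triangle inequality give $\limsup_k\|F_k-F\|_{\mathcal D}\le2q_j(F)$ for every $j$. Thus $\|F_k-F\|_{\mathcal D'}\to0$, and Lemma 2.1 excludes a divergent run. □

We turn to $t=1$. Call a sequence $(e_n)$ of unit vectors with dense span a *contractive summation basis* if there are operators $T_N$ such that
$$\|T_N\|\le1,\qquad T_Nx\to x\quad(x\in X),\qquad T_Ne_n=\lambda_{N,n}e_n,$$
where for each $N$ only finitely many $\lambda_{N,n}$ are nonzero. The Fejér means show that the trigonometric system is such a basis of $C(\mathbb T^d)$.

**Theorem 2.3.** *Let $(e_n)$ be a contractive summation basis and let $\varepsilon>0$. There is a smooth $(1+\varepsilon)^2$-equivalent norm in which every step of the WCGA$(1)$ for $\{\pm e_n\}$ can be carried out, and the algorithm converges.*

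*Proof.* First add $\varepsilon(\sum_n2^{-n}F(e_n)^2)^{1/2}$ to the dual norm, and renormalize the $e_n$. Since $|\lambda_{N,n}|\le1$, the $T_N$ remain contractions. So we may assume that the dual norm is strictly convex.

Choose positive numbers $\varepsilon_n$ increasing strictly to $\varepsilon$, and put
$$q(F):=\sup_n\varepsilon_n|F(e_n)|,\qquad |F|:=\|F\|+q(F).$$
This is a strictly convex dual norm, and $(1+\varepsilon)^{-1}\le|e_n|\le(1+\varepsilon_n)^{-1}$. The greedy step maximizes $w_n\varepsilon_n|F(e_n)|$, where $w_n:=1/(\varepsilon_n|e_n|)$. These weights satisfy
$$w_n>w:=1+1/\varepsilon,\qquad w_n\to w.\tag{2}$$

*Claim.* Let $Y$ be the closed span of some of the $e_n$. Suppose that $F\in Y^\perp$, $|F|=1$ and $F(f)=\alpha>0$, where $\alpha$ is the $|\cdot|$-distance from $f$ to $Y$. Then the supremum defining $q(F)$ is attained.

Suppose not. The functional $H:=T_N^*F$ vanishes on $Y$ and on all but finitely many $e_n$. Hence $q(F+sH)\le q(F)$ for small $s>0$. Since $\|H\|\le\|F\|$, we obtain
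$$\alpha+sH(f)\le\alpha|F+sH|\le\alpha(1+s\|F\|).$$
Thus $F(T_Nf)\le\alpha\|F\|$. Letting $N\to\infty$ gives $\|F\|\ge1$. Then $q(F)=0$, so $F=0$. This contradiction proves the Claim.

Applied to $F_m$, the Claim and (2) show that the maximum in each greedy step exists.

Suppose now that $|f_m|\downarrow\alpha>0$, and let $F_m\to F$ weak-star along a subsequence. By Lemma 2.1, $|F|=1$, so $q(F_m)\to q(F)>0$ along this subsequence. By the Claim, $q(F)=\varepsilon_k|F(e_k)|$ for some $k$. If $n(m)$ is the index selected by $F_m$, then
$$w_k\varepsilon_k|F_m(e_k)|\le w_{n(m)}q(F_m).$$
The indices $n(m)$ are distinct. In the limit we get $w_kq(F)\le wq(F)$, contrary to (2). □

**Corollary 2.4.** *For every Schauder basis there is an equivalent smooth norm in which the WCGA$(1)$ can always be carried out and converges.*

*Proof.* Renorm so that the basis is monotone, and let $T_N$ be the partial sum projections. □

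## 3. Divergence results for the WCGA

In this section the norm is arbitrary, and topological terms in $X^*$ refer to the weak-star topology. A *portion* of a set is a nonempty relatively open subset.

**Definition 3.1.** Let $K\subset X^*$ be nonempty and compact, and let $\gamma>0$.

(A) $K$ is *$\gamma$-rich of type A*, with respect to a fixed sequence $(e_n)\subset\mathcal D$, if for every portion $V$ and both signs
$$\liminf_n\ \sup_{F\in V}F(\pm e_n)\ge\gamma.$$

(B) $K$ is *$\gamma$-rich of type B* if for every portion $V$ there is a weakly null sequence $(g_n)\subset\mathcal D$ with
$$\liminf_n\ \sup_{F\in V}F(g_n)\ge\gamma.$$

We say that a nonempty compact set $L$ *follows $K$ within $\eta$* if for every portion $V$ of $L$ the set $V+\eta B^*$ contains a portion of $K$. If $K$ is $\gamma$-rich and $\eta<\gamma$, such an $L$ is $(\gamma-\eta)$-rich of the same type.

The next lemma is a Bishop–Phelps theorem for a whole compact set. It moves the set into exact contact with a supporting hyperplane while almost preserving its richness. The comparison of a norm with a rough convex function goes back to Leach and Whitfield [8].

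We use Ekeland's principle [5] in the following form. If $h\ge0$ is continuous on $X$ and $h(y)\le\eta^2$, there is $x$ with $\|x-y\|\le\eta$ such that $h(z)\ge h(x)-\eta\|z-x\|$ for all $z$.

**Lemma 3.2.** *Let $\eta>0$, let $K\subset B_\Phi$ be compact, and suppose that $F(y)\ge d_\Phi(y)-\eta^2$ for some $F\in K$. Then there are $x$ with $\|x-y\|\le\eta$ and a compact set $L\subset B_\Phi\cap(K+\eta B^*)$ such that $L$ follows $K$ within $\eta$ and*
$$\max_{G\in L}G(x)=d_\Phi(x).$$

*Proof.* Write $d:=d_\Phi$ and $p(z):=\max_{F\in K}F(z)$. Let $x$ be given by Ekeland's principle for $h=d-p$. For each $F\in K$,
$$d(z)\ge F(z)+d(x)-p(x)-\eta\|z-x\|\qquad(z\in X).$$
The left side is convex and the right side is concave. By the Hahn–Banach theorem a continuous affine function $G+b$ lies between them. The upper bound gives $G\in B_\Phi$ and $b\le0$. The lower bound then gives
$$\|G-F\|\le\eta,\qquad d(x)-G(x)\le p(x)-F(x).\tag{3}$$

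The pairs $(F,G)\in K\times B_\Phi$ satisfying (3) therefore form a compact set projecting onto $K$. By Zorn's lemma it has a minimal closed subset $R$ projecting onto $K$. Let $L$ be the second projection of $R$.

If $V$ is a portion of $L$, then $\{(F,G)\in R:G\notin V\}$ is a proper closed subset of $R$. Its first projection misses a portion of $K$, and that portion lies in $V+\eta B^*$. Finally, if $(F,G)\in R$ and $F(x)=p(x)$, then $G(x)=d(x)$ by (3). □

**Proposition 3.3.** *Let $K\subset B^*$ be $\gamma$-rich, of either type.*

(a) *The WCGA$(t)$ diverges for every $t<\gamma$.*

(b) *Suppose also that $X$ is smooth, that $K$ is of type A with $\mathcal D=\{\pm e_n\}$, and that $\|F\|_{\mathcal D}\le\Gamma$ on $K$. Then the WCGA$(t)$ diverges for every $t<\gamma/\Gamma$.*

*Proof.* In case (a) put $\Gamma:=1$. Write $d_m:=d_{\Phi_m}$. We construct elements $\varphi_m\in\mathcal D$, decreasing closed balls $U_m$ with centres $x_m$ and radii $0<\rho_m\le4^{-m-1}$, and compact sets $K_m\subset B_{\Phi_m}$, with the following properties.

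(i) $K_m$ is $\gamma_m$-rich and $\|F\|_{\mathcal D}\le\Gamma_m$ on $K_m$, where $\gamma_m>t\Gamma_m$. In case (a), $\Gamma_m=1$.

(ii) Some $F^m\in K_m$ satisfies $F^m(x_m)=d_m(x_m)>1/2$.

(iii) If $m\ge1$, $f\in U_m$, and $F\in B_{\Phi_{m-1}}$ satisfies $F(f)=d_{m-1}(f)$, then $F(\varphi_m)\ge t\|F\|_{\mathcal D}$.

For the common point $f$ of the balls, (iii) shows that $(\varphi_m)$ is a run of the algorithm, whichever functionals are used. By (ii), $d_m(f)\ge1/4$ for all $m$, so this run diverges.

To start, scale $K$ so that $\sup_{F\in K}\|F\|=1$. This does not decrease $\gamma$ in case (a), and preserves $\gamma/\Gamma$ in case (b). Apply Lemma 3.2 with $\Phi=\{0\}$, a small $\eta$, and a unit vector $y$ almost normed by $K$. This gives $x_0$ and $K_0$. Take $\rho_0=1/4$.

Suppose that stage $m$ is complete. Write $x=x_m$, $\Phi=\Phi_m$, $d=d_m$, and
$$S(\tau):=\{G\in B_\Phi:G(x)\ge d(x)-\tau\}.$$
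In case (a) put $M:=1$. In case (b) put
$$M:=\lim_{\tau\downarrow0}\ \sup_{G\in S(\tau)}\|G\|_{\mathcal D}.$$
For $\tau>0$ the set $S(\tau)$ contains a portion of $K_m$, so $M\ge\gamma_m$. Also $\gamma_m\le\Gamma_m$. Choose $\beta$ with
$$tM<\beta<M\gamma_m/\Gamma_m.$$
Next choose $0<\sigma<1$ with $\beta-3\sigma\ge t(M+\sigma)$. Choose $0<\delta<\rho_m/4$ such that $\|G\|_{\mathcal D}\le M+\sigma$ on $S(4\delta)$, and put $r:=\sigma\delta$. These numbers are now fixed. The number $0<\tau\le r$ will be taken small at the end.

*Step 1: the new element.* We find $\varphi\in\mathcal D$, $G\in S(\tau)$, and a compact $\gamma_m$-rich set $K'\subset B_\Phi$ on which $\|\cdot\|_{\mathcal D}\le\Gamma_m$, such that for some $H\in K'$
$$G(\varphi)>\beta,\qquad |H(\varphi)|<\tau,\qquad H(x)>d(x)-\tau.\tag{4}$$
Consider the portion $V:=\{F\in K_m:F(x)>d(x)-\tau\}$.

For type B we are in case (a), so $\beta<\gamma_m$. Take $K'=K_m$ and $H=F^m$. Let $\varphi$ be a sufficiently late term of the weakly null sequence associated with $V$. Definition 3.1 supplies $G\in V$.

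For type A we first check that, for infinitely many $n$, some $G\in S(\tau)$ satisfies $|G(e_n)|>\beta$. If $M\le\Gamma_m$, then $\beta<\gamma_m$ and this follows from richness.

If $M>\Gamma_m$, we are in case (b). Choose $G_j\in S(1/j)$ and $n_j$ with $|G_j(e_{n_j})|\to M>\beta$. Smoothness gives $S(0)=\{F^m\}$, so $G_j\to F^m$. Since $\|F^m\|_{\mathcal D}<M$, we must have $n_j\to\infty$, as required.

Take such an $n$, and let $\varphi=\pm e_n$ with $G(\varphi)>\beta$. If $n$ is large enough, there are $F_+,F_-\in V$ with $F_+(\varphi)>0>F_-(\varphi)$. Choose $0<\lambda<1$ so that $H:=\lambda F_++(1-\lambda)F_-$ vanishes at $\varphi$, and put
$$K':=\lambda K_m+(1-\lambda)K_m.$$
Every portion of $K'$ contains $\lambda V_1+(1-\lambda)V_2$ for some portions $V_1,V_2$ of $K_m$. So $K'$ is $\gamma_m$-rich, and (4) holds.

*Step 2: the greedy inequality.* Put $y:=x+\delta\varphi$. Suppose that $\|f-y\|\le r$, $F\in B_\Phi$ and $F(f)=d(f)$. Since $\|f-x\|\le2\delta$, we have $F\in S(4\delta)$. Moreover,
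$$\delta F(\varphi)=F(y)-F(x)\ge d(f)-r-d(x)\ge G(y)-2r-d(x)\ge\delta\beta-3r.$$
Therefore
$$F(\varphi)\ge\beta-3\sigma\ge t(M+\sigma)\ge t\|F\|_{\mathcal D}.\tag{5}$$

*Step 3: restoring contact.* Put $\varphi_{m+1}:=\varphi$. Let $W$ be the closure of $\{F\in K':|F(\varphi)|<\tau\}$. It contains $H$. Each of its portions contains a portion of $K'$, so it is $\gamma_m$-rich. Define
$$P(F):=\frac1{1+\tau/\beta}\Big(F-\frac{F(\varphi)}{G(\varphi)}\,G\Big)\qquad(F\in W).$$
This map is continuous, takes values in $B_{\Phi_{m+1}}$, and satisfies $\|P(F)-F\|\le2\tau/\beta$. Hence $P(W)$ follows $W$ within $2\tau/\beta$. With $\eta^2:=\tau+2\tau\|x\|/\beta$ we have
$$P(H)(y)=P(H)(x)\ge d(x)-\eta^2\ge d_{m+1}(y)-\eta^2.$$

Apply Lemma 3.2 to $P(W)$, $\Phi_{m+1}$ and $y$. We obtain $K_{m+1}$ and $x_{m+1}$ with
$$\|x_{m+1}-y\|\le\eta,\qquad d_{m+1}(x_{m+1})\ge d(x)-\eta^2-\eta.$$
The constants in (i) deteriorate by at most $2\tau/\beta+\eta$. For small $\tau$, therefore, (i) and (ii) hold at stage $m+1$, and $\eta<r/2$.

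Take $\rho_{m+1}:=r/2$. Then $U_{m+1}$ lies within distance $r$ of $y$. So $U_{m+1}\subset U_m$, and (iii) follows from (5). □

**Theorem 3.4.** *Suppose that $\mathcal D$ contains a sequence $(e_n)$ with $\|\sum a_ne_n\|\ge c\sum|a_n|$ for all finitely supported $(a_n)$, where $c>0$. Then the WCGA$(t)$ diverges for every $t<c$. In particular, $\mathcal D$ is not admissible.*

*Proof.* By the Hahn–Banach theorem, the map $F\mapsto(F(e_n))$ takes a compact subset of $B^*$ onto $\{-c,c\}^{\mathbb N}$. Let $K$ be a minimal such compact set. By minimality, the image of any portion of $K$ has nonempty interior, so it contains all sign patterns with some fixed initial segment. Thus $K$ is $c$-rich of type A, and Proposition 3.3(a) applies. The hypothesis survives renorming, with a different $c$. □

For $\varepsilon>0$ put
$$\mathcal D_\varepsilon:=\mathcal D\cup\Big\{\frac{g-g'}{\|g-g'\|}:\ g,g'\in\mathcal D,\ \|g-g'\|\ge\varepsilon\Big\}.$$
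This dictionary is equivalent to $\mathcal D$.

**Lemma 3.5.** *If $\mathcal D$ is not an Asplund set, then $\mathcal D_\varepsilon$ is not admissible for some $\varepsilon>0$.*

*Proof.* By Theorem 3.4 and Rosenthal's theorem [9], we may assume that every sequence in $\mathcal D$ has a weakly Cauchy subsequence.

For some $\varepsilon>0$ there is an uncountable set $A\subset B^*$ whose points are more than $4\varepsilon$ apart in $\|\cdot\|_{\mathcal D}$. After removing countably many points, we may assume that $A$ has no isolated points. Let $K$ be its closure.

Any portion $V$ of $K$ contains a sequence of distinct points $F_n\in A$ converging to some $F\in V$. Omitting at most one term, choose $g_n\in\mathcal D$ with $(F_n-F)(g_n)>2\varepsilon$. Pass to a subsequence so that $(g_n)$ is weakly Cauchy. Choose $n_j>j$ with $|(F_{n_j}-F)(g_j)|<1/j$. Then $\psi_j:=g_{n_j}-g_j$ is weakly null, and for large $j$
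$$F_{n_j}(\psi_j)=(F_{n_j}-F)(g_{n_j})-(F_{n_j}-F)(g_j)+F(\psi_j)>\varepsilon.$$
Hence $\varepsilon\le\|\psi_j\|\le2$, and $K$ is $(\varepsilon/2)$-rich of type B for $\mathcal D_\varepsilon$.

In any equivalent norm, a multiple of $K$ lies in the dual ball and is rich with some positive constant. Apply Proposition 3.3(a). □

**Theorem 3.6.** *The following are equivalent.*

(i) *$\mathcal D$ is an Asplund set.*

(ii) *For every $\varepsilon>0$ there is a smooth $(1+\varepsilon)$-equivalent norm in which the WCGA$(t)$ converges for every $t$ and every dictionary equivalent to $\mathcal D$.*

(iii) *Every dictionary equivalent to $\mathcal D$ is admissible.*

*Proof.* Theorem 2.2 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Lemma 3.5 gives (iii)⇒(i). □

**Theorem 3.7.** *Let $X$ be weakly sequentially complete. Then $\mathcal D$ is admissible if and only if it is relatively weakly compact.*

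*Proof.* Suppose that the weak closure $Q$ of $\mathcal D$ is weakly compact. Then $Q$ is weakly metrizable, so $C(Q)$ is separable. Since $(X^*,\|\cdot\|_{\mathcal D})$ embeds isometrically in $C(Q)$, Theorem 2.2 applies.

Otherwise, by the Eberlein–Šmulian theorem, $\mathcal D$ contains a sequence with no weakly convergent subsequence, and hence with no weakly Cauchy subsequence. Apply Rosenthal's theorem and Theorem 3.4. □

**Example 3.8.** The Faber–Schauder basis of $C[0,1]$ is not admissible. Indeed, every interval contains the supports of infinitely many disjointly supported basis functions, and these form a weakly null sequence. So the set of point evaluations is $1$-rich of type B, and a multiple of it is rich in any equivalent norm. Corollary 2.4 nevertheless gives convergence for $t=1$ after renorming.

## 4. The WCGA in $L_1(\mathbb T)$ and $H_1(\mathbb T)$

Integrals are taken with respect to normalized Lebesgue measure, and complex spaces are regarded as real ones. Closed subspaces of $L_1$ are weakly sequentially complete. The Dunford–Pettis theorem and Theorem 3.7 give the following.

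**Corollary 4.1.** *A dictionary in a closed subspace of $L_1(\mathbb T)$ is admissible if and only if it is uniformly integrable.*

Thus the divergence for the trigonometric system in [4, Example 3.1] can be removed by an arbitrarily small change of norm. For the normalized Haar system in $L_1$, no equivalent norm gives convergence for all $t$.

The convergence theorem for $H_1(\mathbb T)$ in [4] assumes that $\mathcal D$ is uniformly integrable, and that $[E]$ is weak-star closed for every $E\subset\mathcal D$. By Corollary 4.1 the first hypothesis is necessary, and the second can be dropped after renorming. In the original norm we have the following result.

**Theorem 4.2.** *Let $\mathcal D\subset H_1(\mathbb T)$ be uniformly integrable. For every $t$, every $f$ and every infinite run of the WCGA$(t)$ in the usual norm,*
$$\int|f_m|^p\to0\qquad(0<p<1).$$

*Proof.* We may assume that $\|f_m\|_1\downarrow\alpha>0$. A nonzero function in $H_p$, $p>0$, is nonzero almost everywhere. Hence $F_m(g)=\Re\int u_mg$, where $u_m:=\overline{\operatorname{sgn}f_m}$ is unimodular.

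Let $u$ be a weak-star limit in $L_\infty$ of a subsequence of $(u_m)$, and put $F(g):=\Re\int ug$. By Lemma 2.1, $F(f_m)=\alpha$ for all $m$. Therefore
$$\int\big(|f_m|-\Re(uf_m)\big)\to0,\tag{6}$$
and the integrand is nonnegative.

If $|u|=1$ almost everywhere, the subsequence converges to $u$ in $L_2$, and hence in measure. Uniform integrability then gives $\|F_m-F\|_{\mathcal D}\to0$ along it, contrary to Lemma 2.1. So $E:=\{|u|<1\}$ has positive measure.

Komlós' theorem [7] states that a bounded sequence in $L_1$ has a subsequence all of whose further subsequences are Cesàro convergent almost everywhere to an integrable function. Given any subsequence of $(f_m)$, we can thus pass to a further one along which the Cesàro means of $f_m$ and $|f_m|$ converge almost everywhere, to $h$ and $v$ respectively. These means are bounded in $L_1$, so they also converge in $L_p$ for $p<1$. In particular, $h\in H_p$.

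We have $|h|\le v$, and (6) with Fatou's lemma gives $v=\Re(uh)$. Hence $h=0$ on $E$. It follows that $h=0$ and $v=0$ almost everywhere. By concavity of $s\mapsto s^p$, the Cesàro means of $\int|f_m|^p$ tend to zero along the chosen subsequence. As the initial subsequence was arbitrary, the theorem follows. □

## 5. An application to uniform approximation

Let $\mathcal T:=\{1,\cos nx,\sin nx:n\ge1\}$ in the real space $C(\mathbb T)$. In any equivalent norm, convergence of the algorithm means uniform convergence of $G_m$ to $f$.

**Theorem 5.1.** (a) *There is a smooth norm on $C(\mathbb T)$, arbitrarily close to the uniform norm, in which the WCGA$(1)$ for $\mathcal T$ can always be carried out and converges.*

(b) *In every equivalent smooth norm, the WCGA$(t)$ for $\mathcal T$ diverges for every $t<1$.*

(c) *In every equivalent norm, it diverges for all sufficiently small $t$.*

*Proof.* Part (a) is Theorem 2.3, with the Fejér means as the operators $T_N$.

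For (b) and (c), scale the given norm so that $1\le\|e\|\le C$ for all $e\in\mathcal T$. Put $\gamma:=1/(8C^2)$ and let $\Gamma>\gamma$. Let $\mathcal A$ be the set of nonnegative trigonometric polynomials $\rho$ with $\int\rho=1$ and
$$\Big|\int\rho e\Big|\le\Gamma\|e\|\qquad(e\in\mathcal T,\ e\ne1).$$
It contains $\rho=1$.

Suppose that $\rho\in\mathcal A$ and that $e\in\mathcal T$ has frequency greater than $2\deg\rho$. Put
$$\rho_\pm:=\rho\,(1\pm2\gamma\|e\|e)\ge0.$$
The coefficients at frequencies up to $\deg\rho$ are unchanged. Since $\int\rho e^2=1/2$, we have
$$\int\rho_\pm e=\pm\gamma\|e\|.\tag{7}$$
Now let $e'\ne e$ be an element of $\mathcal T$ with frequency greater than $\deg\rho$. The product $ee'$ is half the sum of two terms, each of which is zero or, up to sign, a nonconstant element of $\mathcal T$. Hence
$$\Big|\int\rho_\pm e'\Big|=2\gamma\|e\|\,\Big|\int\rho ee'\Big|\le2\gamma C\cdot\Gamma C\le\Gamma\|e'\|.$$
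Thus $\rho_\pm\in\mathcal A$. By the Riemann–Lebesgue lemma, $\rho_\pm\to\rho$ weak-star as the frequency of $e$ tends to infinity.

Let $K$ be the weak-star closure of the bounded set of functionals
$$g\mapsto\int g(\rho-1)\qquad(\rho\in\mathcal A).$$
For $\mathcal D=\{\pm e/\|e\|:e\in\mathcal T\}$ we have $\|F\|_{\mathcal D}\le\Gamma$ on $K$. Every portion of $K$ contains the functional of some $\rho\in\mathcal A$. It therefore contains the functionals of $\rho_\pm$ for all but finitely many $e$. By (7), $K$ is $\gamma$-rich of type A with respect to the whole normalized system.

Scale $K$ into the dual ball. Proposition 3.3(a) gives (c). Since $\gamma/\Gamma$ may be taken arbitrarily close to $1$, Proposition 3.3(b) gives (b). □
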